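\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\oo}{\mathrel{{\circ}\!{-}\!{\circ}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\widehat{\mathcal{G}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Bh}{\widehat{\mathcal{B}}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Z}{\mathbf{Z}}

\newtheorem{myassum}{Assumptions}
\newtheorem{mythm}{Theorem}
\newtheorem{mylemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\renewcommand{\themydef}{S\arabic{mydef}}

\title{A short consistency proof for contemporaneous and lagged\\
causal discovery with PCMCI$^+$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

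\begin{abstract}
The paper gives a short proof that PCMCI$^+$ [Runge, 2020], a conditional
independence (CI) based method for learning lagged and contemporaneous causal
links, is consistent in the oracle case. Soundness, the recovery of the true
adjacencies under Adjacency Faithfulness, is read off from the state in which
the algorithm stops. This takes one paragraph and no lemma. Completeness has so
far rested on Meek's theory of orientation rules and its extension to background
knowledge. Here it is proved directly in the time series graph by a
shortest-walk argument, without a case analysis over the origin of arrows,
without join trees, and without a fourth orientation rule. Beyond elementary
facts on d-separation, the only imported result is the Verma--Pearl description
of Markov equivalence. An example shows that, under Adjacency Faithfulness
alone, completeness must be understood up to ambiguous triples.
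\end{abstract}

\section{INTRODUCTION}

CI-based causal discovery first finds the adjacencies of a causal graph and then
orients as many of them as possible. For the PC algorithm \citep{Spirtes2000} the
first step is justified by the Markov and Faithfulness conditions, and the
second by the theorems of \citet{Verma1990} and \citet{Meek1995}. Later variants
weaken Faithfulness \citep{Ramsey2006}, remove the dependence on the variable
order \citep{Colombo2014}, or exploit known temporal tiers
\citep{Bang2023,Bang2024}.

PCMCI$^+$ \citep{Runge2020} is a variant for autocorrelated time series. It
selects lagged conditions once and afterwards searches only through
contemporaneous ones. Its main theoretical guarantee is consistency, stated in
two parts: the skeleton is correct (soundness, Theorem~1 there) and the links
are maximally oriented (completeness, Theorem~2 there). The soundness proof goes
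through a lemma on the lagged phase, part of which was corrected in October
2026. The completeness proof checks the separating sets and takes over the
completeness of the orientation rules from the PC algorithm.

Here I prove both parts from the definition of the algorithm. The proof has two
main ideas. First, only the final state of the skeleton search matters, and a
single test per non-adjacent pair settles both the skeleton and the conservative
collider rule. Second, only the final state of the orientation phase matters:
once no rule applies, each strongly connected component of the output can be
reoriented on its own, and lagged parents need no separate treatment.
Section~\ref{sec:background} fixes notation and reviews the existing argument,
Sect.~\ref{sec:pcmci} recalls the method and states the results, and
Sect.~\ref{sec:comparison} compares the proofs. Definitions, proofs, and two
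examples are in the Supplementary Material (SM).

\section{TIME SERIES CAUSAL DISCOVERY}\label{sec:background}

\subsection{PRELIMINARIES}

Let $\mathbf{X}_t=(X^1_t,\ldots,X^N_t)$, $t\in\mathbb{Z}$, be a stationary
process. A \emph{time series graph} is a directed acyclic graph (DAG) on the
nodes $X^j_t$ that is invariant under time shifts and whose links have the form
$X^i_{t-\tau}\to X^j_t$ with $0\le\tau\le\tau_{\max}$. A link is \emph{lagged} if
$\tau>0$ and \emph{contemporaneous} otherwise. The true graph is $\G$ and its
skeleton is $\G^*$. Nodes are written as lowercase letters. The parents of $y$ in
$\G$ are $\Pa(y)$, and the contemporaneous ones among them are $\Pa_0(y)$. We fix
a linear order $\prec$ that sorts the nodes by time and, within each time slice,
topologically. Then no node preceding $y$ is a descendant of $y$.

A triple $(x,k,y)$ is \emph{unshielded} if $x$ and $y$ are distinct non-adjacent
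neighbors of $k$, and it is a \emph{collider} if $x\to k\leftarrow y$. Two graphs
are \emph{Markov equivalent} if they have the same d-separations. By
\citet{Verma1990}, two finite DAGs are Markov equivalent if and only if they have
the same skeleton and the same unshielded colliders. The same then holds for
time series graphs (Sect.~\ref{sec:definitions}). The \emph{completed partially
directed acyclic graph} (CPDAG) of $\G$ has the skeleton $\G^*$. It shows $x\to y$
if all time series graphs equivalent to $\G$ contain this arrow, and $x\oo y$ if
both directions occur.

\subsection{PC ALGORITHM AND TIME ORDER}\label{sec:pc}

The difficult step in the consistency of PC is to show that each link left
undirected by the rules R1--R3 can point either way. \citet{Meek1995} first
proves that $a\to b\oo c$ implies $a\to c$. He takes a minimal counterexample and
distinguishes four cases according to how $a\to b$ was obtained. He then shows
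that the undirected part is chordal and orients it by means of join trees.

Time order is background knowledge, and with general background knowledge
R1--R3 are incomplete. Meek adds a fourth rule and proves a second completeness
theorem with further lemmas on join trees. \citet{Bang2023} show that for tiered
knowledge R1 suffices once the ordinary CPDAG has been formed. This combination
is still the justification given for R1--R3 in time series
\citep[e.g.,][]{Reale2026}. It concerns finite DAGs, so it also has to be
transferred to infinite graphs whose orientations repeat in time.

\section{PCMCI$^+$}\label{sec:pcmci}

\subsection{ALGORITHM}\label{sec:algorithm}

The four phases below are Algorithms 1, 2, S2, and S3 of \citet{Runge2020}. In a
pair $(x,y)$ the node $y$ is at time $t$ and $x$ is at time $t$ or earlier. Each
deletion or orientation applies to all time shifts of the link.

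\paragraph{Phase 1 (lagged conditions).}
The set $\Bh(y)$ initially holds all nodes at times $t-\tau_{\max},\ldots,t-1$.
Finitely many tests of $x\ci y\mid\Z$ with $\Z\subseteq\Bh(y)\setminus\{x\}$ are
run, and $x$ is deleted from $\Bh(y)$ when one of them finds independence. The
choice of these tests and the stopping criterion will play no role.

\paragraph{Phase 2 (skeleton).}
The graph $\Gh$ starts with the links $x\to y$ for $x\in\Bh(y)$ and with $x\oo y$
for all contemporaneous pairs. The sets $\Bh$ stay fixed from now on. Let
$\Ah(y)$ be the contemporaneous neighbors of $y$ in $\Gh$, updated after each
round. We say that a set $\Sc\subseteq\mathbf{X}_t\setminus\{x,y\}$
\emph{separates} $(x,y)$ if
\begin{equation}\label{eq:mci}
x\ci y\mid\Z,\qquad\text{where}\quad
\Z=\Sc\cup\bigl(\Bh(y)\setminus\{x\}\bigr)\cup\Bh(x).
\end{equation}
Round $p=0,1,\ldots$ visits each remaining link $(x,y)$, contemporaneous links in
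both orders, and deletes it if some $\Sc\subseteq\Ah(y)\setminus\{x\}$ of size $p$
separates it. The phase ends at the first round with nothing to test. In the
final state,
\begin{equation}\label{eq:final}
\text{no link $(x,y)$ of $\Gh$ is separated by a set }
\Sc\subseteq\Ah(y)\setminus\{x\}.
\end{equation}
Indeed, neighborhoods only shrink, so the subsets of such an $\Sc$ would have kept
the search running until round $|\Sc|$, in which the link would have been deleted.

\paragraph{Phase 3 (colliders).}
The \emph{inspected} triples are the unshielded triples $(x,k,y)$ with $k,y$ at
time $t$ and $x$ no later. A set $\Sc$ that separates $(x,y)$ \emph{votes} for
`non-collider' if $k\in\Sc$ and for `collider' otherwise. The \emph{standard} rule
follows the vote of the set that deleted the pair, with $\Sc=\emptyset$ if this
happened in Phase~1. The other two rules poll all separating subsets of $\Ah(y)$
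and, if $x$ is at time $t$, of $\Ah(x)$. The \emph{conservative} rule labels the
triple if there are votes and they all agree, and the \emph{majority} rule does so
if there is a strict majority. Triples without a label are \emph{ambiguous}.
Those labeled as colliders are oriented accordingly.

\paragraph{Phase 4 (rules).}
The following rules are repeated until none applies.
\begin{itemize}
\item[R1.] If $a\to b\oo c$, and $(a,b,c)$ is unshielded and not ambiguous,
orient $b\to c$.
\item[R2.] If $a\to b\to c$ and $a\oo c$, orient $a\to c$.
\item[R3.] If $u\oo p\to z$, $u\oo q\to z$, and $u\oo z$, and $(p,u,q)$ is
unshielded and not ambiguous, orient $u\to z$.
\end{itemize}
Undirected links are contemporaneous and no arrow points back in time, so R2 and
R3 act within one time slice, as in Runge's formulation. In R3, I apply the
condition `not ambiguous' to the unshielded triple, as \citet{Ramsey2006} do (see
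Sect.~\ref{sec:examples}). A link that receives both directions in Phase~3 or~4
is marked as a \emph{conflict}.

\subsection{THEORETICAL RESULTS}

The assumptions are those of \citet{Runge2020}. They are spelled out in
Sect.~\ref{sec:definitions}, and the proofs follow in Sect.~\ref{sec:proofs}.

\begin{myassum}[Oracle case]\label{assum}
The process is stationary, causally sufficient, and observed without selection or
measurement error. Its causal graph $\G$ is a time series graph, so that in
particular no lag exceeds $\tau_{\max}$. The Causal Markov Condition and Adjacency
Faithfulness hold, and each CI test returns the true answer.
\end{myassum}

\begin{mythm}[Soundness]\label{thm:sound}
Under Assumptions~\ref{assum} the graph $\Gh$ returned by Phase~2 has the skeleton
$\G^*$.
\end{mythm}

The separating set used in the proof also takes care of the collider phase.

\begin{mylemma}[Votes]\label{lem:votes}
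Under Assumptions~\ref{assum}, for each inspected triple at least one polled set
votes correctly. Under standard Faithfulness all votes are correct, including the
one used by the standard rule.
\end{mylemma}

To describe the end of Phase~4, call a shift-invariant partial orientation $\Hc$
of $\G^*$ \emph{closed} if its arrows are arrows of $\G$, they include all lagged
links and all unshielded colliders of $\G$, and none of R1--R3 applies when no
triple counts as ambiguous. A \emph{step} from $u$ to $v$ is a link $u\to v$ or
$u\oo v$ of $\Hc$, and a \emph{walk} is a sequence of consecutive steps. The
\emph{blocks} of $\Hc$ are the classes of nodes that can reach one another by
walks. Walks never go back in time, so each block lies in one time slice.

\begin{mylemma}[Blocks]\label{lem:blocks}
In a closed $\Hc$ the following hold.
\begin{itemize}
\item[(a)] If $p\to z\leftarrow q$ is unshielded, there is no walk from $z$ to $q$.
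\item[(b)] If a node $w$ outside a block $C$ has an arrow into one node of $C$, it
has an arrow into every node of $C$.
\end{itemize}
\end{mylemma}

Inside a block we use a classical fact. An ordering of a finite undirected graph
is \emph{perfect} if the earlier neighbors of each node form a clique, that is,
are pairwise adjacent.

\begin{mylemma}[Any clique can come first]\label{lem:clique}
If a graph has a perfect ordering, then each clique, listed in any order, is the
beginning of a perfect ordering.
\end{mylemma}

\begin{mythm}[Completeness]\label{thm:complete}
Let Assumptions~\ref{assum} hold.
\begin{itemize}
\item[(a)] With the conservative rule, all labels are correct, there are no
conflicts, and each arrow of the output is an arrow of the CPDAG. The output
equals the CPDAG if no triple is ambiguous, or if the ambiguous triples are given
their true labels in Phase~3.
\item[(b)] Under standard Faithfulness the output equals the CPDAG for each of
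the three collider rules.
\end{itemize}
\end{mythm}

Theorems~\ref{thm:sound} and~\ref{thm:complete}(b) are Runge's statements at full
strength. For the conservative rule his Theorem~2 speaks of the correct CPDAG
without qualification, while its proof allows for triples marked as ambiguous.
Part~(a) makes this qualification explicit. It cannot be dropped, because under
Assumptions~\ref{assum} alone the distribution does not determine the CPDAG
(Sect.~\ref{sec:examples}).

\section{COMPARISON WITH EARLIER PROOFS}\label{sec:comparison}

For soundness, the idea of conditioning on the parents of the later node is that
of \citet{Spirtes2000} and \citet{Runge2020}, and it recurs in
\citet{Guenther2023}. The gain here is one of economy. One observation covers the
deletions of both phases, so no lemma on Phase~1 is needed. The order $\prec$
treats lagged and contemporaneous pairs alike, and the Markov condition is applied
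to the conditioning set as a whole, without splitting off the non-parents. The
proof holds verbatim for the original and the corrected Phase~1, and for the
variant PCMCI$^+_0$, which omits $\Bh(x)$ in~\eqref{eq:mci}.
Lemma~\ref{lem:votes} is the argument of \citet{Ramsey2006} applied to the
test~\eqref{eq:mci}.

For completeness the route is different. Meek works with the undirected
components and must therefore exclude arrows inside them. This is why he traces
how each arrow was obtained. With blocks there is no need to exclude such arrows:
Lemma~\ref{lem:blocks} excludes only unshielded colliders, and it uses only that
no rule applies any more. Its part~(b) does not distinguish whether $w$ is lagged.
Thus Lemmas~\ref{lem:blocks} and~\ref{lem:clique} replace the whole chain of
Sect.~\ref{sec:pc}, including the fourth rule and its later elimination.

Some ingredients of this route are known. Merging the nodes of partially directed
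cycles appears in the study of essential graphs by \citet{Andersson1997}.
Shortening possibly directed paths by a triangle property is a familiar device
\citep[e.g.,][]{Zhang2008}, and the triangle property~\eqref{eq:shortcut} and the
use of R1 and R3 next to a collider occur within Meek's proof.
Lemma~\ref{lem:clique} is usually obtained from maximum cardinality search
\citep{Tarjan1984}. What I have not seen elsewhere is Lemma~\ref{lem:blocks} with
its shortest-walk proof, and its use to obtain completeness under time order in
a single pass.

\section{CONCLUSIONS}

The consistency of PCMCI$^+$ follows from the stopping conditions of its skeleton
and rule phases. A false link cannot survive because the contemporaneous parents
of its later endpoint separate it. When no triple is ambiguous, an undirected link
can point either way because its block can be reordered. Of the lagged phase only
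one property is needed, namely that it deletes a candidate only after finding an
independence given lagged variables. Its tests can therefore be redesigned for
finite-sample performance without a new consistency proof. Runge's further results
on order independence and effect size are separate from consistency and are not
treated here.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}
\setcounter{equation}{0}

\section*{Supplementary Material}

\section{Definitions}\label{sec:definitions}

All conditioning sets are finite.

\begin{mydef}[Causal Markov Condition]\label{def:markov}
Given its parents, each node $y$ is independent of the set of its other
non-descendants. In other words, for each set $\mathbf{W}\supseteq\Pa(y)$ of
non-descendants of $y$, the conditional law of $y$ given $\mathbf{W}$ equals its
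conditional law given $\Pa(y)$.
\end{mydef}

\begin{mydef}[Faithfulness conditions]
Let $x\neq y$ and $x,y\notin\Z$, where neither $x$ nor any node of $\Z$ is later in
time than $y$. \emph{Adjacency Faithfulness} requires that $x\ci y\mid\Z$ holds only
if $x$ and $y$ are non-adjacent in $\G$. \emph{Standard Faithfulness} requires that
it holds only if $\Z$ d-separates them. This means that no path between them is
open, where a path is open if its non-colliders lie outside $\Z$ and each of its
colliders lies in $\Z$ or has a descendant in $\Z$.
\end{mydef}

The Verma--Pearl criterion passes to time series graphs as follows. An open path,
the set $\Z$, and directed paths from the colliders into $\Z$ fit into a finite time
window. So $\Z$ d-separates two nodes if and only if it does so in all sufficiently
large windows. By the finite theorem, the skeleton and the unshielded colliders
therefore determine the d-separations. Conversely, adjacent nodes are never
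d-separated, while non-adjacent nodes $x\prec y$ are d-separated by $\Pa(y)$, as in
every finite DAG. A set that d-separates the ends of an unshielded triple contains
the middle node exactly when the triple is a non-collider. So the d-separations
determine the skeleton and the unshielded colliders.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sound}}

\begin{proof}
Phases 1 and 2 delete a pair only after finding an independence, so by Adjacency
Faithfulness all true links survive. In particular, the lagged parents of any node
$y$ lie in $\Bh(y)$, and $\Pa_0(y)\subseteq\Ah(y)$. Now let $x\prec y$ be non-adjacent
in $\G$ and put $\Sc=\Pa_0(y)\subseteq\Ah(y)\setminus\{x\}$ in~\eqref{eq:mci}. Both $\Z$
and $\Z\cup\{x\}$ contain $\Pa(y)$ and consist of nodes preceding $y$. By
Definition~\ref{def:markov}, $y$ has the same conditional law given either set,
which means $x\ci y\mid\Z$. Thus $\Pa_0(y)$ separates $(x,y)$, and
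by~\eqref{eq:final} this pair is not a link of $\Gh$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:votes}}

\begin{proof}
Let $(x,k,y)$ be inspected. We may assume $x\prec y$, since this is automatic for
lagged $x$ and the poll is symmetric for contemporaneous $x$. We have just seen that
$\Pa_0(y)\subseteq\Ah(y)$ separates $(x,y)$, so it is polled. If $k\in\Pa_0(y)$, the
triple is a non-collider. Otherwise $y\to k$ in $\G$, hence $x\prec y\prec k$ and
$x\to k\leftarrow y$. In both cases $\Pa_0(y)$ votes correctly.

Each vote comes from an independence $x\ci y\mid\Z$ with $\Z\cap\mathbf{X}_t=\Sc$. If
the vote is wrong, then $k$ is a collider in $\Z$ or a non-collider outside $\Z$. The
path $(x,k,y)$ is then open, which standard Faithfulness excludes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:blocks}}

\begin{proof}
All links in this proof are links of $\Hc$. First,
\begin{equation}\label{eq:shortcut}
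a\to b\oo c\quad\Longrightarrow\quad\text{there is a step from $a$ to $c$},
\end{equation}
because R1 would apply if $a$ and $c$ were non-adjacent, and R2 would apply if
$c\to a$.

(a) Fix non-adjacent $p,q$, and suppose that some $z$ with $p\to z\leftarrow q$ has a
walk to $q$. Choose $z$ and the walk so that the walk is as short as possible. It
contains an undirected link, since otherwise $q\to z$ would close a directed cycle in
$\G$. By~\eqref{eq:shortcut} no arrow on it is followed by an undirected link. Hence
it begins with an undirected link $z\oo u$. By~\eqref{eq:shortcut} again there are
steps from $p$ to $u$ and from $q$ to $u$. If both were undirected, R3 would apply. If
exactly one were undirected, R1 would apply to the triple formed by $p$, $u$, and $q$.
So $p\to u\leftarrow q$, and $u$ has a shorter walk to $q$, a contradiction.

(b) Let $w\to z$ with $z\in C$. Each node of $C$ has a walk to $z$ inside $C$. By
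induction backwards along this walk, it suffices to show $w\to u$ when $u\in C$ has a
step to $z$. The nodes $w$ and $u$ are adjacent, by~\eqref{eq:shortcut} if $u\oo z$,
and by~(a) if $u\to z$, since $z$ has a walk to $u$. A step from $u$ to $w$ would put
$w$ into $C$. Hence $w\to u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clique}}

\begin{proof}
A perfect ordering stays perfect if an initial segment that is a clique is permuted.
We use induction on the number of nodes, the empty graph being trivial. Let $K$ be
the given clique and $v$ the last node of a perfect ordering. The neighbors of $v$
form a clique $M$, and the induction hypothesis applies to the graph without $v$. If
$v\notin K$, order that graph beginning with $K$ and append $v$. If $v\in K$, order it
beginning with $M$ and insert $v$ directly after $M$. The result is perfect because no
later node is adjacent to $v$. It begins with the clique $M\cup\{v\}\supseteq K$, which
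we permute to bring $K$ to the front.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{proof}
The skeleton is correct by Theorem~\ref{thm:sound}. By Lemma~\ref{lem:votes} the
conservative rule never assigns a wrong label, and under standard Faithfulness all
three rules label every inspected triple correctly. Let $\Hc$ be the output. It
remains to show that (1)~if no label is wrong, each arrow of $\Hc$ is in the CPDAG, and
(2)~if in addition no triple is ambiguous, each undirected link of $\Hc$ is undirected
in the CPDAG.

(1) Let $\G'$ be a time series graph equivalent to $\G$. It contains the lagged arrows
and the arrows of Phase~3. Each application of a rule adds another arrow of $\G'$. For
R2 this is acyclicity. In R1 and R3 the unshielded triple is inspected, not ambiguous,
and not oriented as a collider, so it is a non-collider in $\G'$. For R1 this gives
$b\to c$. For R3 it gives $u\to p\to z$ or $u\to q\to z$, and hence $u\to z$. In
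particular, no conflict arises.

(2) An unshielded collider of $\G$ is inspected or consists of two lagged links, so it
is oriented in $\Hc$. Together with~(1), this shows that $\Hc$ is closed. Let $a\oo b$
be a link of $\Hc$ and $C$ the block containing it. By Lemma~\ref{lem:blocks}(a),
$\prec$ is a perfect ordering of the skeleton on $C$. By Lemma~\ref{lem:clique} there
is also a perfect ordering that begins with $a,b$. Direct the links inside $C$ from
earlier to later in this ordering, do the same in all time shifts of $C$, and keep all
other links as in $\G$. The resulting graph $\G'$ is shift-invariant, respects time
order, and contains $a\to b$.

Links between different blocks are arrows of $\Hc$ and keep their direction. A directed
cycle of $\G'$ would therefore stay in one block, where $\G'$ follows a linear order. So
$\G'$ is acyclic. An unshielded collider present in only one of $\G$ and $\G'$ would have,
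up to a time shift, the form $p\to z\leftarrow q$ with $q,z\in C$. But then $p$ and $q$
are adjacent: for $p\in C$ because both orderings are perfect, and for $p\notin C$ by
Lemma~\ref{lem:blocks}(b). So there is no such collider, and $\G'$ is Markov equivalent
to $\G$. Exchanging $a$ and $b$ gives an equivalent graph with $b\to a$.
\end{proof}

\section{Further remarks on ambiguous triples}\label{sec:examples}

The two examples below are not used in the proofs. They justify the wording of
Theorem~\ref{thm:complete}(a) and of R3. In both, the time slices are independent and
identically distributed, so conditions at other times have no effect and the time
index is omitted.

\paragraph{Assumptions~\ref{assum} do not determine the CPDAG.}
\citet{Ramsey2006} point out this phenomenon, and the following is an explicit
instance. Take independent bits $U,V,E,F$, where $U,V$ are fair and $E,F$ equal $1$ with
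probability $1/4$. With $\oplus$ denoting addition modulo $2$, consider the two models
\begin{align*}
x&=U, & y&=V, & k&=(x\oplus E,\;y\oplus F);\\
k&=(U,V), & x&=k_1\oplus E, & y&=k_2\oplus F.
\end{align*}
In both, $(x,k_1)$ and $(y,k_2)$ are independent of each other, and each is a pair of
fair bits that differ with probability $1/4$. So the distributions coincide. Adjacency
Faithfulness holds because $x$ and $k$ are dependent with or without conditioning on
$y$, and symmetrically. The CPDAGs are $x\to k\leftarrow y$ and $x\oo k\oo y$, and no
method can return the correct one for both models. The conservative rule marks the
triple as ambiguous.

\paragraph{R3 must check the unshielded triple.}
The pseudo-code of \citet{Runge2020} attaches the word `unambiguous' to the shielded
triples $(u,p,z)$ and $(u,q,z)$. If no triple is ambiguous, this agrees with the rule in
Sect.~\ref{sec:algorithm}. In general the check has to be made on $(p,u,q)$. Let
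$p,q,\varepsilon_1,\ldots,\varepsilon_5$ be independent standard Gaussians and
\[
z=(p+q+\varepsilon_1,\;\varepsilon_2),\qquad
u=(p+\varepsilon_3,\;q+\varepsilon_4,\;z_2+\varepsilon_5).
\]
Only $p$ and $q$ are non-adjacent. Adjacency Faithfulness holds because each of the
pairs $(p,z_1)$, $(q,z_1)$, $(p,u_1)$, $(q,u_2)$, $(z_2,u_3)$ has positive covariance
given any subset of the other two nodes. The sets separating $p$ and $q$ are exactly
$\emptyset$ and $\{u\}$. Thus $p\to z\leftarrow q$ is oriented and $(p,u,q)$ is ambiguous.
Without the check on this triple, R3 would orient $u\to z$, whereas the true link is
$z\to u$.

\end{document}
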